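# Exact Kernel Tests for the Regression Function of Binary Classification without Regularization: Dimension Two Is Critical

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vector-valued kernel test of Tamás and Csáji is known to be consistent when its regularized estimator is consistent. We ask whether the test needs regularization at all. We answer this for Matérn kernels of every smoothness $\nu$, in every dimension $d$, for inputs with a bounded density. We use a centered statistic, which leaves the test of the zero regression function unchanged. The type I error is always exact. If $d>2\min\{\nu,1\}$, the test is strongly consistent however fast the penalty vanishes, even if the estimator interpolates the noisy labels. At equality, the type II error still tends to zero, yet the unregularized test can almost surely accept a false candidate infinitely often. Below equality it is inconsistent. We also determine the detection boundary of the unregularized test, including all logarithmic factors.

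## I. Introduction

A standard way to validate a model is to compare it with a nonparametric estimate. The guarantees of such a test are usually inherited from the estimator, so they require the same tuning. In this paper we study what remains of a kernel test when its estimator overfits completely.

Let $(X,Y)$ take values in $\mathbb R^d\times\{-1,1\}$, with input distribution $P_X$ and regression function $f_*(x)\doteq\mathbb E[Y\mid X=x]$. Tamás and Csáji [1], building on [2], test a candidate $f$ by drawing alternative labels from it. They estimate the conditional kernel mean map from each dataset and rank the deviations from the map determined by $f$. This vector-valued kernel test (VVKT) has an exact level. Its strong consistency is derived from their condition B1, which says that the regularized estimator is strongly consistent at the sample points.

The follow-up [3] also uses consistent estimators. Power guarantees for other kernel tests likewise rely on regularization. Liu *et al.* [4] require $\lambda>1$ in the normalization used below, spectral tests [5], [6] work with a positive regularization parameter, and Massiani *et al.* [7] derive tests from error bounds for kernel ridge regression.

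This route is closed for interpolation, which is inconsistent for Sobolev kernels in fixed dimension [8]–[10]. There are, however, reasons to expect that testing survives. In experiments, the norm of the interpolant is larger for corrupted labels than for true ones [11], [12]. Moreover, nearest neighbor tests are consistent with a fixed number of neighbors [13]. We are not aware of an earlier result which decides whether the norm of the interpolant gives a consistent test.

Our main contribution is a sharp answer in terms of the index
$$\gamma\doteq\frac{d}{2\min\{\nu,1\}}.$$
The centered test is consistent for all vanishing penalties and all bounded input densities if and only if $\gamma\ge1$. It is strongly consistent for all of them if and only if $\gamma>1$. The regression functions only need to be measurable, and the density needs neither a lower bound nor a compact support.

## II. Sobolev Kernels and Regularized Estimates

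### A. Sobolev Kernels

Let $k$ be a kernel on $\mathbb R^d$ with reproducing kernel Hilbert space $\mathcal F$. Our assumptions are as follows.

- **A0** The pairs $(X_i,Y_i)$, $i\ge1$, are i.i.d. copies of $(X,Y)$.
- **A1** $\mathcal F$ is the Sobolev space $H^s(\mathbb R^d)$, with an equivalent norm, where $s=\nu+d/2$ and $\nu>0$.
- **A2** $P_X$ has a bounded Lebesgue density.

The Matérn kernel of smoothness $\nu$ satisfies A1 [17]. The case $\nu=1/2$ is the Laplace kernel.

Let $K$ be the Gram matrix of $X_1,\dots,X_n$. For a deterministic $\lambda=\lambda_n\ge0$ let
$$W\doteq(K+\lambda I)^{-1},\qquad S\doteq KW .$$
Under A0–A2, matrix $K$ is a.s. invertible. In general, the pseudoinverse is used. For a function $u$ we write $\mathbf u\doteq(u(X_i))_{i=1}^n$. By the representer theorem, for $\mathbf y\in\mathbb R^n$,
$$\mathbf y^\top W\mathbf y=\min_{u\in\mathcal F}\Big\{\|u\|_{\mathcal F}^2+\lambda^{-1}\|\mathbf u-\mathbf y\|^2\Big\},\tag{1}$$
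where for $\lambda=0$ the last term is replaced by the constraint $\mathbf u=\mathbf y$. In particular, $\mathbf u^\top W\mathbf u\le\|u\|_{\mathcal F}^2$.

### B. Estimates of the Conditional Kernel Mean Map

With the naïve output kernel of [1], a label $y$ is embedded as $\frac12(1+y,\,1-y)\in\mathbb R^2$. A candidate $f$ has the mean map $\mu_f=\frac12(1+f,\,1-f)$. At the inputs, the regularized estimate $\widehat\mu$ is obtained by applying $S$ to both coordinates of the embedded labels. Hence, for a label vector $\mathbf y$, the reference variable of the VVKT is
$$\frac1n\sum_{i=1}^n\|\mu_f(X_i)-\widehat\mu(X_i)\|^2=\frac{\|\mathbf f-S\mathbf y\|^2+\|\mathbf 1-S\mathbf 1\|^2}{2n}.\tag{2}$$
The weight of the penalty in [1] is $\lambda/n$, so a vanishing penalty means $\lambda_n=o(n)$.

## III. Hypothesis Tests without Regularization

### A. Resampling Framework

Given a measurable $f:\mathbb R^d\to[-1,1]$, we test $H_0: f_*=f$ ($P_X$-a.s.) against its negation, $H_1$. Fix integers $1\le q<m$. Let $\{U_{i,j}\}$ be i.i.d. uniform on $(-1,1)$ and independent of the data. Put $Y_{i,0}\doteq Y_i$ and
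$$Y_{i,j}\doteq\operatorname{sign}\big(f(X_i)-U_{i,j}\big),\qquad j=1,\dots,m-1,$$
and let $\mathbf Y_j\doteq(Y_{i,j})_{i=1}^n$.

Statistic (2) cannot be used for a general candidate when $\lambda=0$. Then $S=I$, and the difference of its values at $\mathbf Y_0$ and $\mathbf Y_j$ tends to $\mathbb E[f(X)(f(X)-f_*(X))]$. This is negative for $f=f_*/2\ne0$, so that candidate is eventually always accepted.

We therefore smooth the residuals $\mathbf e_j\doteq\mathbf Y_j-\mathbf f$ and drop the diagonal terms, as in [14]. Write $M^\circ$ for a matrix $M$ with its diagonal set to zero, and let
$$A\doteq2W-\lambda W^2,\qquad T_j\doteq-\mathbf e_j^\top A^\circ\mathbf e_j,\qquad \mathcal R_n\doteq1+\sum_{j=1}^{m-1}\mathbb I(T_j\prec_\pi T_0).\tag{3}$$
Here $\prec_\pi$ is the usual order, with ties broken by an independent uniform permutation. We accept $H_0$ if and only if $\mathcal R_n\le q$.

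**Remark 1.** Since $\lambda A=I-S^2$, we have $\lambda T_j=\mathbf e_j^\top(S^2)^\circ\mathbf e_j$. For $f=0$ this equals $\|S\mathbf Y_j\|^2-\operatorname{tr}S^2$, so for $\lambda>0$ test (3) *is* the VVKT. For $f=0$ and $\lambda=0$ we get
$$T_j=2\operatorname{tr}K^{-1}-2\,\mathbf Y_j^\top K^{-1}\mathbf Y_j .$$
The test then rejects when the true labels have an interpolant of unusually small norm, compared with random labels.

### B. Consistency

**Theorem 1.** *Under A0 and $H_0$, for all $n$ and $\lambda\ge0$ we have $\mathbb P(\mathcal R_n\le q)=q/m$.*

*Assume A0–A2 and $H_1$, and let $(\lambda_n)$ be any sequence with $0\le\lambda_n=o(n)$.*

1. *If $\gamma\ge1$, then $\mathbb P(\mathcal R_n\le q)\to0$.*
2. *If $\gamma>1$, then $\mathbb P(\mathcal R_n\le q\text{ for infinitely many }n)=0$.*

The second statement is the strong consistency of [1]. It holds for every $\nu$ when $d\ge3$. Condition B1 can fail in this range: at $\lambda=0$, the error which B1 requires to vanish tends to $\frac12\mathbb E[1-f_*(X)^2]$.

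Neither condition on $\gamma$ can be relaxed.

**Theorem 2.** *Assume A0–A2, and let $\lambda_n=0$, $f=0$ and $\sup|f_*|<1$.*

1. *If $\gamma=1$, then $\mathbb P(\mathcal R_n=1\text{ for infinitely many }n)=1$.*
2. *If $\gamma<1$, that is, $d=1$ and $\nu>1/2$, and $P_X$ is uniform on $[0,1]$, then $\limsup_n\mathbb P(\mathcal R_n=1)>0$.*

The proof gives the strict inequality $T_0<\min_{j\ge1}T_j$, and each $T_j$ is continuous at $\lambda=0$. Thus Theorem 2 also holds for the original VVKT when $\lambda_n>0$ decreases fast enough.

The reason for the three cases is that close inputs create large entries in $K^{-1}$. For $\gamma\ge1$ the rescaled entries have tail index $\gamma$. If $\gamma>1$, they average out. If $\gamma=1$, they obey a weak law of large numbers but no strong law, as in the St. Petersburg game [15]. If $\gamma<1$, a bounded number of labels can decide the test.

### C. Detection Boundary

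For $\gamma\ge1$ and $\nu\ne1$ let
$$\delta_n\doteq\begin{cases}1/\log n,&\gamma=1,\\ n^{1/\gamma-1},&1<\gamma<2,\\ \sqrt{(\log n)/n},&\gamma=2,\\ n^{-1/2},&\gamma>2.\end{cases}$$
For $\nu=1$ let $\delta_n$ be $1/(\log n\,\log\log n)$ if $d=2$, $n^{-1/3}/\log n$ if $d=3$, and $n^{-1/2}$ if $d\ge4$.

**Theorem 3.** *Assume A1, A2, $\gamma\ge1$ and $\lambda_n=0$. Let $g$ be bounded, measurable and nonzero in $L_2(P_X)$. At sample size $n$, let the sample be i.i.d. with input distribution $P_X$ and regression function $f+\alpha_ng$.*

1. *If $\alpha_n^2/\delta_n\to\infty$, then $\mathbb P(\mathcal R_n\le q)\to0$.*
2. *If $\alpha_n^2/\delta_n\to0$ and $\sup|f|<1$, then $\liminf_n\mathbb P(\mathcal R_n\le q)>0$.*

All three theorems are proved in the appendix.

## IV. Examples

The table shows the behavior of the unregularized test, together with $\delta_n$, for the most common kernels.

| $d$ | Laplace kernel | Matérn kernel, $\nu>1$ |
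|---|---|---|
| $1$ | consistent, not strongly; $1/\log n$ | inconsistent |
| $2$ | strongly consistent; $\sqrt{(\log n)/n}$ | consistent, not strongly; $1/\log n$ |
| $3$ | strongly consistent; $n^{-1/2}$ | strongly consistent; $n^{-1/3}$ |
| $4$ | strongly consistent; $n^{-1/2}$ | strongly consistent; $\sqrt{(\log n)/n}$ |
| $\ge5$ | strongly consistent; $n^{-1/2}$ | strongly consistent; $n^{-1/2}$ |

The critical case is explicit for $k(x,x')=e^{-|x-x'|}$ on the line. If the ordered inputs have gaps $\Delta_i$, then
$$\mathbf y^\top K^{-1}\mathbf y=1+\sum_{y_{i+1}=y_i}\tanh(\Delta_i/2)+\sum_{y_{i+1}\ne y_i}\coth(\Delta_i/2).$$
Hence we obtain a runs test in which a sign change across a gap $\Delta$ has weight about $2/\Delta$. A new input occasionally falls so close to an old one that this pair outweighs the rest of the sample.

## V. Conclusions

We have shown that an exact kernel test for the regression function does not need a consistent estimator. For Sobolev kernels with $\nu\ge1$, the unregularized test is strongly consistent above dimension two, only consistent in dimension two, and inconsistent in dimension one. Removing the penalty costs power against small deviations, and Theorem 3 gives the order of the smallest detectable amplitude. The level is distribution-free, while the power guarantees use a bounded input density. The Gaussian kernel is not covered by A1.

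## Appendix

Constants $c,C>0$ may change from line to line. They never depend on $n$ or $\lambda$. We write $\|\cdot\|_F$ for the Frobenius norm and $\mathbf X$ for the inputs. The inequalities of Hoeffding, Chernoff, McDiarmid and Efron–Stein are used as in [19]. Let
$$h\doteq n^{-1/d},\qquad t\doteq h^{2\nu}/\lambda\in(0,\infty].$$
For $\rho\in(0,1]$ and $v>0$ let
$$\omega(\rho)\doteq\begin{cases}\rho^{2\min\{\nu,1\}},&\nu\ne1,\\ \rho^2\log(e/\rho),&\nu=1,\end{cases}\qquad \Psi(v)\doteq\sup\{\rho^d:\omega(\rho)\le1/v\}.$$
Thus $\Psi=1$ on $(0,1]$. For $v\ge1$ we have $\Psi(v)=v^{-\gamma}$ if $\nu\ne1$, and $\Psi(v)\asymp(v\log(ev))^{-\gamma}$ if $\nu=1$. Finally, let
$$v_n\doteq1/\omega(h),\qquad M_a(\tau)\doteq\int_0^\tau av^{a-1}\Psi(v)\,dv\quad(a=1,2).$$
Then $\Psi(v_n)=1/n$, and for $\gamma\ge1$ integration gives
$$\delta_n\asymp\frac{\sqrt{nM_2(v_n)}}{nM_1(v_n)}.\tag{4}$$

### A. A Conditional Bound on the Type II Error

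**Lemma 1.** *Let $g=f_*-f$, $D\doteq\sum_iW_{ii}\,g(X_i)^2$ and $H\doteq\mathbf g^\top W\mathbf g$. On the event $H\le D/8$,*
$$\mathbb P(\mathcal R_n\le q\mid\mathbf X)\le C\exp(-cD/\|W\|_F).$$

*Proof.* We have $W\preceq A\preceq2W$. Write $\mathbf e_0=\mathbf g+\boldsymbol\xi$. Given $\mathbf X$, the coordinates of $\boldsymbol\xi$ are independent, centered and bounded, and
$$T_0=-\mathbf g^\top A^\circ\mathbf g-2\boldsymbol\xi^\top A^\circ\mathbf g-\boldsymbol\xi^\top A^\circ\boldsymbol\xi .$$
The first term is at least $D-2H\ge3D/4$. Furthermore,
$$\|A^\circ\mathbf g\|^2\le2\|A\mathbf g\|^2+2\sum_iA_{ii}^2\,g(X_i)^2\le C\|W\|_FD .$$
By Hoeffding's inequality, the second term reaches $D/4$ in absolute value with probability at most $2\exp(-cD/\|W\|_F)$.

The Hanson–Wright inequality [18] gives $\mathbb P(|\boldsymbol\xi^\top A^\circ\boldsymbol\xi|\ge x\mid\mathbf X)\le C\exp(-cx/\|W\|_F)$, and the same bound for each $T_j$, $j\ge1$. Take $x=D/4$. Outside these events, $T_0>D/4>T_j$ for all $j\ge1$, so $\mathcal R_n=m$. ∎

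### B. Upper Bounds on the Inverse Gram Matrix

Interpolation by bumps at the nearest neighbor distance is used in [8], [9]. For $\nu\ge1$ we need polynomial factors as well.

Fix an integer $J<n$ and a cap $b\in(0,1]$. For a given $i$, let $X_i+z_l$ be the $l$th nearest neighbor of $X_i$, and let $r_l\doteq\min\{b,|z_l|\}$.

**Lemma 2.** *For distinct inputs, $K^{-1}\preceq C\operatorname{diag}(w_1,\dots,w_n)$, where $C$ depends only on $k$ and $J$. For each $i$ any of the following weights can be used:*

1. *$w_i=r_J^{-2\nu}\prod_{l<J}(r_J/r_l)^2$;*
2. *if $J=\nu+1$, the first weight divided by $\log(er_J/r_{J-1})$;*
3. *if $J\ge3$, $r_2<b$, and the angle $\vartheta$ between $z_1$ and $z_2$ has $\sin\vartheta>0$, the first weight multiplied by $\big(r_2/(r_J\sin\vartheta)\big)^{1/2}$.*

*Proof.* Suppose that $u_i$ is supported in the open ball of radius $r_J/2$ around $X_i$, and that $u_i(X_l)=\mathbb I(l=i)$. No point lies in more than $J$ of these balls. Indeed, take the largest ball containing the point. The centers of the others are closer to its center than its $J$th neighbor is.

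The squared $H^s$ norm is equivalent to a sum of integrals of $|\partial^\alpha u(x)|^2$ and, for fractional $s$, weighted double integrals of $|\partial^\alpha u(x)-\partial^\alpha u(x')|^2$. At each point, at most $2J$ of the $u_i$ contribute to such an integrand. Hence
$$\Big\|\sum_iy_iu_i\Big\|_{\mathcal F}^2\le C\sum_iy_i^2\|u_i\|_{\mathcal F}^2 .$$
By (1), it remains to construct $u_i$ with $\|u_i\|_{H^s}^2\le Cw_i$.

Fix a smooth $\phi$, compactly supported in $\{|x|<1/2\}$, with $|\phi|\le\phi(0)=1$. For $r_{J-1}\le\rho\le r_J$ (only $\rho=r_1$ if $J=1$) define
$$u_\rho(X_i+x)\doteq\phi(x/\rho)\prod_{l<J}\Big(1-\frac{\langle x,z_l\rangle}{|z_l|^2}\Big).$$
This function has the required support and values. By rescaling, for each fixed $a\ge0$,
$$\|u_\rho\|_{H^a}\le C\rho^{d/2-a}\prod_{l<J}(\rho/r_l).$$
The choice $\rho=r_J$ gives the first weight.

If $J=\nu+1$ and $\rho\le\rho'$, then
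$$|\langle u_\rho,u_{\rho'}\rangle_{H^s}|\le\|u_\rho\|_{H^{s-1}}\|u_{\rho'}\|_{H^{s+1}}\le C\frac{\rho}{\rho'}\prod_{l<J}r_l^{-2}.$$
Averaging $u_\rho$ over the radii $\rho=2^{-j}r_J\ge r_{J-1}$, $j\ge0$, gives the second weight.

For the third, the line through $z_1$ and $z_2$ has distance $r_1r_2\sin\vartheta/|z_1-z_2|\ge r_1\sin\vartheta/2$ from the origin. So the first two factors of $u_{r_J}$ can be replaced by a single affine factor whose gradient has norm at most $2/(r_1\sin\vartheta)$. This multiplies the weight by $C\kappa^2$, where $\kappa=r_2/(r_J\sin\vartheta)$. Take the better of the two functions and use $\min\{1,\kappa^2\}\le\kappa^{1/2}$. ∎

Inverting, adding $\lambda I$ and inverting again, we obtain
$$h^{2\nu}W\preceq C\operatorname{diag}\big(\min\{h^{2\nu}w_i,\,t\}\big).\tag{5}$$

**Lemma 3.** *If $\gamma\ge1$, the weights can be chosen so that $V_i^+\doteq h^{2\nu}w_i$ satisfies $\mathbb P(V_i^+>v\mid X_i)\le C\Psi(v)$ for all $v>0$.*

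*Proof.* Take $b=h$ and measure all lengths in units of $h$, so that $r_l\le1$. Given $X_i$, the displacements $\zeta_j\doteq(X_j-X_i)/h$, $j\ne i$, are independent with densities at most $C/n$. We may assume $v>2$.

*Case $\nu<1$.* Take $J=1$. Then $V_i^+=1/\omega(r_1)$, and a union bound proves the claim.

*Case $\nu=1$.* Take $J=2$ and the second weight. If $r_2\ge\sqrt{r_1}$, then $V_i^+\le2/\omega(r_1)$, and a union bound applies again. Otherwise, $V_i^+>v$ forces $r_1<v^{-1/2}$ and $r_2<v^{-1/4}$. This has probability at most $Cv^{-3d/4}\le C\Psi(v)$.

*Case $\nu>1$.* Here $d\ge2$. Take $J=\lceil\nu\rceil+2$. If $r_2=1$, the first weight gives $V_i^+=r_1^{-2}$, which is handled as above.

If $r_2<1$, use the third weight. The total exponent of $r_J$ in it is positive, and $r_2^{1/2}\le\prod_{2\le l<J}r_l^{\varepsilon}$ for $\varepsilon=1/(2J-4)$. Therefore, if the first two neighbors have indices $j$ and $j'$, then
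$$V_i^+\le|\zeta_j|^{-2}(\sin\vartheta)^{-1/2}\,\Xi_j,\qquad\Xi_j\doteq\prod_{l\ne i,j}\max\{1,1/|\zeta_l|\}^{2-\varepsilon}.$$
Function $(\sin\vartheta)^{-d/4}$ is integrable on the unit sphere. Integrating over $\zeta_j$ in polar coordinates, the right hand side thus exceeds $v$ with probability at most $(C/n)(\Xi_j/v)^{d/2}$. Since $(2-\varepsilon)d/2<d$,
$$\mathbb E\big[\Xi_j^{d/2}\,\mathbb I(|\zeta_{j'}|<1)\,\big|\,X_i\big]\le(C/n)(1+C/n)^n.$$
Summing over $(j,j')$ gives $Cv^{-d/2}=C\Psi(v)$. ∎

### C. Lower Bounds on the Diagonal

Fix points $a_1,\dots,a_{N_0}\in(0,1)^d$ on which no nonzero polynomial of degree at most $s$ vanishes. Choose $\eta>0$ so small that this persists when each point is moved by at most $\eta$, and that the balls of radius $2\eta$ around the points are disjoint and lie in $(0,1)^d$.

Let $B$ be a Borel set with $P_X(B)>0$. By Lebesgue's differentiation theorem, there are $c_0,\rho_0>0$ and a bounded set $B'\subseteq B$ of positive volume on which the density is at least $c_0$, and
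$$P_X\big(B\cap\{x':|x'-x|\le\rho\}\big)\ge c_0\rho^d\qquad(x\in B',\ \rho\le\rho_0).\tag{6}$$

Partition $\mathbb R^d$ into cubes of side $h$. Each cube contains scaled copies of the $N_0$ balls of radius $\eta$ around the points $a_l$. Call a cube *good* if each of these copies contains an input $X_i\in B'$ with $i\le n/2$. Let $x_1,\dots,x_{N_0}$ be the first such inputs, and call $x_1$ the *anchor* of the cube.

Define $V(x)\doteq1/\omega(|x-x_1|/h)$ if $x\in B$ and $0<|x-x_1|\le\eta h$ for an anchor $x_1$, and $V(x)\doteq0$ otherwise. Function $V$ depends only on the first $\lfloor n/2\rfloor$ inputs.

**Lemma 4.**

1. *In a good cube, for $u\in\mathcal F$ and $0<|x-x_1|\le\eta h$,*
$$|u(x)-u(x_1)|^2\le C\,\omega\Big(\frac{|x-x_1|}h\Big)\Big(h^{2\nu}\|u\|_{\mathcal F}^2+\sum_{l=1}^{N_0}u(x_l)^2\Big).\tag{7}$$
2. *For $i>n/2$ we have $h^{2\nu}W_{ii}\ge c\min\{V(X_i),t\}$.*
3. *For large $n$, with probability at least $1-e^{-cn}$,*
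$$P_X(V>v)\ge c\,\Psi(v)\quad\text{for all }v>0.\tag{8}$$

*Proof.* The first part is a local sampling inequality, cf. [17]. Let $\tilde u$ be $u$ rescaled to the unit cube. Its squared seminorm of order $s$ there is at most $Ch^{2\nu}\|u\|_{\mathcal F}^2$. By the Bramble–Hilbert lemma, which also holds for fractional $s$ [20], this seminorm bounds the $H^s$ distance of $\tilde u$ from the polynomials of degree less than $s$, up to a constant.

Such a polynomial is controlled by its values at the $N_0$ rescaled points, uniformly in their positions by compactness. With the embedding of $H^s$ into the continuous functions, it follows that $\|\tilde u\|_{H^s((0,1)^d)}^2$ is at most $C$ times the last factor of (7). Extend $\tilde u$ boundedly to $H^s(\mathbb R^d)$. Fourier inversion and the Cauchy–Schwarz inequality now give (7), because
$$\int\min\{1,\rho^2|\zeta|^2\}(1+|\zeta|^2)^{-s}\,d\zeta\le C\omega(\rho).$$

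For the second part, let $V(X_i)>0$, and let $u$ attain (1) for the $i$th unit vector. Then
$$\|u\|_{\mathcal F}^2\le W_{ii},\qquad(1-u(X_i))^2+\sum_{l\ne i}u(X_l)^2\le\lambda W_{ii}.$$
Write $1=(1-u(X_i))+(u(X_i)-u(x_1))+u(x_1)$. By (7) and $\omega\le1$, we get $1\le C\big(\lambda+h^{2\nu}/V(X_i)\big)W_{ii}$, as required.

For the third part, the averages of $\mathbb I_{B'}$ over the cubes converge to $\mathbb I_{B'}$ in $L_1$. So for large $n$ there are at least $cn$ cubes in which $B'$ fills at least half of each of the $N_0$ balls. Each of these cubes is good with probability at least $c$.

Moving one input changes the number of good cubes by at most one. By McDiarmid's inequality, there are at least $cn$ good cubes with probability at least $1-e^{-cn}$. On this event, (6) gives $P_X(V>v)\ge cn\,h^d\min\{\eta^d,\Psi(v)\}\ge c\Psi(v)$. ∎

### D. Proof of Theorem 1

Under $H_0$, variables $T_0,\dots,T_{m-1}$ are conditionally i.i.d. given $\mathbf X$, so $\mathcal R_n$ is uniform on $\{1,\dots,m\}$, cf. [2]. Now let $g=f_*-f\ne0$, and apply Lemma 4 to a set $B=\{|g|\ge c\}$ of positive probability.

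**Consistency for $\gamma\ge1$.** Let $\tau\doteq\min\{t,v_n\}$. Since $M_1(v)/v$ is nonincreasing,
$$\frac{\tau}{nM_1(\tau)}\le\frac{v_n\Psi(v_n)}{M_1(v_n)}\to0.\tag{9}$$
Indeed, the numerator on the right tends to zero if $\gamma>1$. If $\gamma=1$, it is bounded and the denominator diverges.

By Lemma 4, $h^{2\nu}D\ge c\sum_{i>n/2}\min\{V(X_i),\tau\}$. Given the first half of the inputs, the terms are i.i.d. in $[0,\tau]$, and under (8) their mean is at least $cM_1(\tau)$. Chernoff's bound and (9) yield
$$\mathbb P\big(h^{2\nu}D\ge c\,nM_1(\tau)\big)\to1.\tag{10}$$

Let $L\ge1$. By Lemma 3, $\max_iV_i^+\le Lv_n$ outside an event of probability $Cn\Psi(Lv_n)\le C/L$. In that case (5) gives
$$h^{2\nu}W\preceq CL\operatorname{diag}\big(\min\{V_i^+,\tau\}\big).$$
Lemma 3 also gives $\mathbb E[\min\{V_i^+,\tau\}^a\mid X_i]\le CM_a(\tau)$. Hence, by Markov's inequality,
$$h^{2\nu}\|W\|_F=O_P\big(\sqrt{nM_2(\tau)}\big),\tag{11}$$
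$$h^{2\nu}\Big(\operatorname{tr}W+\max_{\mathbf y\in\{-1,1\}^n}\mathbf y^\top W\mathbf y\Big)=O_P\big(nM_1(\tau)\big).\tag{12}$$

For a smooth, compactly supported $g_0$, (1) implies
$$H\le2\|g_0\|_{\mathcal F}^2+2(\mathbf g-\mathbf g_0)^\top W(\mathbf g-\mathbf g_0).\tag{13}$$
Put $\sigma\doteq\min\{t,1\}$. Then $M_1(\tau)\ge\sigma$ and $h^{2\nu}/\sigma=\max\{\lambda,h^{2\nu}\}=o(n)$. Therefore, for $\varepsilon>0$,
$$\limsup_n\mathbb P\big(h^{2\nu}H>\varepsilon nM_1(\tau)\big)\le\frac CL+\frac{CL}{\varepsilon}\|g-g_0\|_{L_2(P_X)}^2.$$
Let $g_0\to g$ in $L_2(P_X)$, and then $L\to\infty$. With (10), this shows that $H/D\to0$ in probability.

Finally, $M_2(\tau)\le2\tau M_1(\tau)$, so (9)–(11) give $D/\|W\|_F\to\infty$ in probability. Lemma 1 proves the claim.

**Strong consistency for $\gamma>1$.** The argument for (10), with $\sigma$ in place of $\tau$, has an exponentially small failure probability. So a.s., for large $n$,
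$$h^{2\nu}D\ge c\,\sigma n.\tag{14}$$

Let $N$ run through the powers of two, and define
$$\Pi_i\doteq\prod_{l\le2N,\ l\ne i}\max\Big\{1,\frac{N^{-1/d}}{|X_l-X_i|}\Big\}^{d/\gamma},\qquad i\le2N.$$
For $N\le n<2N$, the first weight of Lemma 2 with $J=\lceil\nu\rceil$ and $b=h$ satisfies $h^{2\nu}w_i\le\Pi_i$. Since $\Pi_i\ge1$, (5) gives
$$h^{2\nu}W\preceq C\sigma\operatorname{diag}(\Pi_1,\dots,\Pi_n).\tag{15}$$

Fix $1<\beta<\min\{\gamma,2\}$. Then $\mathbb E[\Pi_i^\beta\mid X_i]\le(1+C/N)^{2N}\le C$. By Markov's inequality and the Borel–Cantelli lemma, a.s. $\sum_i\Pi_i^\beta\le N\log^2N$ for large $N$. Together with (14) and (15), this yields
$$D/\|W\|_F\ge c\,n\,(n\log^2n)^{-1/\beta}.\tag{16}$$

Next we claim that for each bounded measurable $u$, a.s.,
$$\limsup_N\frac1N\sum_{i\le2N}\Pi_i\,u(X_i)^2\le C\|u\|_{L_2(P_X)}^2,\tag{17}$$
where $C$ does not depend on $u$. The terms with $\Pi_i>N^{1/4}$ have a sum of order at most $N^{1-(\beta-1)/4}\log^2N=o(N)$. So we may replace $\Pi_i$ by $\min\{\Pi_i,N^{1/4}\}$.

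The truncated sum has mean at most $CN\|u\|_{L_2(P_X)}^2$. Deleting $X_l$ affects only the terms with $|X_i-X_l|\le N^{-1/d}$, and their number has a bounded second moment. By the Efron–Stein inequality, the variance is $O(N^{3/2})$. Chebyshev's inequality and the Borel–Cantelli lemma prove (17).

Choose $g_0$ close enough to $g$. Then (13)–(15), (17) and $h^{2\nu}=o(\sigma n)$ show that a.s. $H\le D/8$ for large $n$. By Lemma 1 and (16), $\sum_n\mathbb P(\mathcal R_n\le q\mid\mathbf X)<\infty$ a.s. The Borel–Cantelli lemma, applied conditionally on the whole input sequence, completes the proof. ∎

### E. Proof of Theorem 2

By Remark 1, $\mathcal R_n=1$ whenever $\mathbf Y_0^\top W\mathbf Y_0>\mathbf Y_j^\top W\mathbf Y_j$ for all $j\ge1$.

**The case $\gamma=1$.** Use Lemma 4 with $B=\mathbb R^d$. Fix $L\ge1$ and put $\Lambda_n\doteq LnM_1(v_n)$. Let $G_n$ be the event that (8) holds and that every labeling of $X_1,\dots,X_{n-1}$ has an interpolant with $h^{2\nu}\|u\|_{\mathcal F}^2\le\Lambda_n$. It depends only on the first $n-1$ inputs. By (12) at sample size $n-1$, $\limsup_n\mathbb P(G_n^c)\to0$ as $L\to\infty$.

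Suppose that $G_n$ holds and $V(X_n)>L'\Lambda_n$, where $L'$ is a large constant. Let $X_i$ be the anchor near $X_n$. For $\mathbf y\in\{-1,1\}^n$, let $u$ be the minimum norm interpolant of its first $n-1$ labels. Block inversion gives
$$\mathbf y^\top W\mathbf y=\|u\|_{\mathcal F}^2+W_{nn}\,(y_n-u(X_n))^2.$$
If $L'$ is large enough, the first two parts of Lemma 4 give $|u(X_n)-y_i|\le1/2$ and $W_{nn}\ge\|u\|_{\mathcal F}^2$. Hence $\mathbf y^\top W\mathbf y\le\frac54W_{nn}$ if $y_n=y_i$, and $\mathbf y^\top W\mathbf y\ge\frac94W_{nn}$ otherwise.

Thus $\mathcal R_n=1$ if, in addition, $Y_n\ne Y_i$ and $Y_{n,j}=Y_{i,j}$ for all $j\ge1$. Condition on the first $n-1$ observations and their resampled labels. By (8), all these requirements hold with conditional probability at least $p_n\mathbb I(G_n)$, where
$$p_n\doteq c\,\Psi(L'\Lambda_n)\asymp\begin{cases}1/(n\log n),&\nu\ne1,\\ 1/(n\log n\,\log\log n),&\nu=1.\end{cases}$$
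In both cases $\sum_np_n=\infty$. On the event $\sum_np_n\mathbb I(G_n)<\infty$, we therefore have
$$\sum_{n\le N}p_n\mathbb I(G_n^c)\Big/\sum_{n\le N}p_n\to1 .$$
By Fatou's lemma, this event has probability at most $\limsup_n\mathbb P(G_n^c)$. Outside it, Lévy's conditional Borel–Cantelli lemma gives $\mathcal R_n=1$ infinitely often, a.s. Let $L\to\infty$.

**The case $d=1$, $\nu>1/2$.** Let $J=\lfloor\nu\rfloor+1$, $b=1$ and $\theta\doteq\nu-\lfloor\nu\rfloor$. Use the first weight of Lemma 2 if $\theta>0$, and the second one if $\theta=0$.

*Step 1: $\max_iW_{ii}\ge c\max_iw_i$.* Let $i$ maximize $w_i$, and let $u$ attain (1) for the $i$th unit vector.

The divided difference of $u$ on $J$ distinct nodes equals $\int u^{(J-1)}d\beta/(J-1)!$, where $\beta$ is a probability measure on their convex hull. For $J\ge2$, its density is at most $J-1$ divided by the diameter of the nodes [21].

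Let $\beta_1$ belong to $X_i$ and its first $J-1$ neighbors, and let $\beta_2$ belong to its first $J$ neighbors. The two divided differences have absolute values $\prod_{l<J}r_l^{-1}$ and $0$. Since $\|u^{(J-1)}\|_{H^{1/2+\theta}}^2\le CW_{ii}$, Parseval's formula gives
$$\prod_{l<J}r_l^{-2}\le CW_{ii}\int|\widehat\beta_1(\zeta)-\widehat\beta_2(\zeta)|^2\,|\zeta|^{-1-2\theta}\,d\zeta .\tag{18}$$
We have $|\widehat\beta_1-\widehat\beta_2|\le2\min\{1,r_J|\zeta|\}$. If $\theta>0$, the integral is at most $Cr_J^{2\theta}$, which proves the step.

Let $\theta=0$. We claim that the first $J$ neighbors have diameter at least $\eta_0r_J$, for a small constant $\eta_0\le1/2$. Otherwise all $r_l\ge r_J/2$, so $w_i\le4^\nu r_J^{-2\nu}$. Each of these neighbors would have its own $(J-1)$th neighbor at a distance $\rho<\eta_0r_J$, and its $J$th neighbor within $r_J$. Its weight would be at least $\rho^{-2\nu}/\log(er_J/\rho)$. For small $\eta_0$ this exceeds $w_i$, a contradiction.

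Consequently, both densities are at most $C/r_{J-1}$. By Plancherel's theorem, the range $|\zeta|>1/r_{J-1}$ contributes at most $C$ to the integral in (18). The remaining range contributes at most $C\log(er_J/r_{J-1})$. Thus $W_{ii}\ge cw_i$ again.

*Step 2: one cluster dominates.* We adapt the classical comparison of a maximum with a sum [16]. Represent the ordered inputs as $\Gamma_i/\Gamma_{n+1}$, where $(\Gamma_i)$ are the points of a unit Poisson process, and index the weights in this order. By homogeneity, $w_i=\Gamma_{n+1}^{2\nu}\tilde w_i$, where $\tilde w_i$ depends only on the $J$ gaps on either side of $\Gamma_i$.

Thus $\tilde w_i$ is independent of $\{\tilde w_l:|l-i|\ge2J\}$. For $J<i\le n-J$ the weights have a common law, that of $\tilde w$, say. The sum of the other $2J$ weights is tight.

By making one adjacent gap small and keeping the others in $[1,2]$, we see that $\mathbb P(\tilde w>v)\ge c\Psi(v)$. Since $\gamma<1$, there is an $\varepsilon>0$ such that $\chi(v)\doteq\mathbb E\min\{\tilde w,v\}\ge v^\varepsilon$ for large $v$. As $\chi'(v)=\mathbb P(\tilde w>v)$ a.e., there are arbitrarily large $v$ with
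$$v\,\mathbb P(\tilde w>v)\ge\varepsilon\chi(v)/2.$$

Fix $L\ge1$. For such $v$ let $n=\lfloor v/(8L\chi(v))\rfloor$, which tends to infinity with $v$. Markov's inequality for the truncated weights, and tightness of the boundary weights, give $\mathbb P(\sum_l\tilde w_l\le v/L)\ge1/2$ for large $v$. So for $J<i\le n-J$ the event
$$E_i\doteq\Big\{\tilde w_i>v,\ \sum_{|l-i|\ge2J}\tilde w_l\le v/L\Big\}$$
has probability at least $\mathbb P(\tilde w>v)/2$. These events are disjoint as $i$ runs through the multiples of $2J$. Their union therefore has probability at least $c/L$.

*Step 3: the labels.* Suppose that $E_i$ holds and $\Gamma_{n+1}\ge1$. The latter has probability tending to one. Put $\Theta\doteq\Gamma_{n+1}^{2\nu}v\ge v$ and $\mathcal I\doteq\{l:|l-i|<2J\}$, and write $\|\mathbf y\|_W^2\doteq\mathbf y^\top W\mathbf y$.

By Step 1, $W_{i_0i_0}\ge c\Theta$ for some $i_0$. By Lemma 2, $i_0\in\mathcal I$ if $L$ is large. We also have $\|\mathbf 1\|_W\le C$, because $\mathcal F$ contains a function equal to one on $[0,1]$. Lemma 2 then shows that every label vector which equals $1$ on $\mathcal I$ satisfies
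$$\|\mathbf y\|_W\le C+C\sqrt{\Theta/L}.$$
Changing its label at $i_0$ produces a vector of norm at least $2\sqrt{c\Theta}-C-C\sqrt{\Theta/L}$. For large $L$ and $v$, every vector of the second kind has a larger norm than every vector of the first kind.

Since $|\mathcal I|<4J$ and $\sup|f_*|<1$, with conditional probability at least $c$ the original labels are of the second kind and all resampled labels are of the first kind. Hence $\mathbb P(\mathcal R_n=1)\ge c/L$ along the chosen sample sizes. ∎

### F. Proof of Theorem 3

Let $D$ and $H$ be formed from the fixed function $g$. The corresponding quantities for $f_*-f=\alpha_ng$ are $\alpha_n^2D$ and $\alpha_n^2H$. Here $\tau=v_n$, and we abbreviate $M_a\doteq M_a(v_n)$.

Appendix D shows that $H/D\to0$ in probability. By (4), (10) and (11), $\|W\|_F/D=O_P(\delta_n)$. The first statement follows from Lemma 1.

For the second statement, we first show that
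$$\liminf_n\mathbb P\big(h^{4\nu}\|W^\circ\|_F^2\ge c\,nM_2\big)>0.\tag{19}$$
Let $N_i$ be the number of inputs within distance $h$ of $X_i$, and let $u=\phi((\cdot-X_i)/h)$. By (1), $\mathbf u^\top W\mathbf u\le C_0h^{-2\nu}$. If $h^{2\nu}W_{ii}\ge4C_0$, the Cauchy–Schwarz inequality gives $|(W\mathbf u)_i|\le W_{ii}/2$. Since $u(X_i)=1$, we get $|(W^\circ\mathbf u)_i|\ge W_{ii}/2$, and so
$$\sum_{l\ne i}W_{il}^2\ge\frac{W_{ii}^2}{4N_i}.$$

Use Lemma 4 with $B=\mathbb R^d$. For $i>n/2$ let $Q_i\doteq\min\{V(X_i),v_n\}^2\,\mathbb I(V(X_i)>v_0)$, where $v_0$ is a large constant. Then
$$h^{4\nu}\|W^\circ\|_F^2\ge c\sum_i\frac{Q_i}{N_i}\ge c\,\frac{(\sum_iQ_i)^2}{\sum_iQ_iN_i}.$$

Condition on the first half of the inputs, and assume (8). The $Q_i$ are then i.i.d., their mean is at least $cM_2$ for large $n$, and $Q_i\le v_n^2\le nM_2$. By the Paley–Zygmund inequality, $\sum_iQ_i\ge c\,nM_2$ with probability at least $c$.

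For the denominator, sum over the possible anchors $X_l$ and use $\mathbb E[N_i\mid X_i,X_l]\le C$. This gives
$$\mathbb E[Q_iN_i]\le C\sum_{l\ne i}\mathbb E\Big[\min\Big\{\frac1{\omega(|X_l-X_i|/h)},\,v_n\Big\}^2;\ |X_l-X_i|\le h\Big]\le CM_2 .$$
Markov's inequality now proves (19).

Suppose that $\alpha_n^2=o(\delta_n)$ and $\sup|f|<1$. For large $n$, all label probabilities are bounded away from zero. A polynomial $F$ of degree at most two in such independent labels satisfies $\mathbb EF^4\le C(\mathbb EF^2)^2$ [22, Ch. 10].

If $F$ is also centered, then $\mathbb EF_+=\mathbb EF_-\ge c(\mathbb EF^2)^{1/2}$ by Hölder's inequality. So, by the Paley–Zygmund inequality, each of $F$ and $-F$ is at least $c(\mathbb EF^2)^{1/2}$ with probability at least $c$.

Given $\mathbf X$, the $T_j$ are independent polynomials of this kind. Variable $T_0$ has mean $2\alpha_n^2(D-H)\le2\alpha_n^2D$. For $j\ge1$, variable $T_j$ has mean zero and variance at least $c\|W^\circ\|_F^2$. Hence, with conditional probability at least $c^m$,
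$$T_0\le2\alpha_n^2D\qquad\text{and}\qquad\min_{j\ge1}T_j\ge c\|W^\circ\|_F .$$
By (4) and (12), $h^{2\nu}\alpha_n^2D=o_P(\sqrt{nM_2})$. Together with (19), this gives $\liminf_n\mathbb P(\mathcal R_n=1)>0$. ∎
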